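\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mn}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Fmc}{\mathcal{F}}

\title{Most-Specific Fitting CQs Fail for Every Target on Perturbed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The most-specific conjunctive query (CQ) that fits a set of labeled examples is
  given by the direct product of the positive ones. It is known to generalize
  poorly for a specially designed target query and distribution. We prove that it
  does so for \emph{every} target query and \emph{every} distribution of
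  loop-free examples, once the examples are slightly perturbed at random: after
  exponentially many examples, it still rejects almost all fresh ones. On data
  without large cliques, polylogarithmically many random facts per value suffice.
  For a uniformly random loop-free binary relation on $n$ values, generalization
  sets in at a sharp threshold of $2^{(1+o(1))n^2/\log_2 n}$ examples. Both results
  follow from a container theorem for direct products. If a product of any number
  of instances maps to an instance $J$ that falsifies a small CQ $q$, then one
  factor is contained in one of a few instances that almost falsify $q$ and that
  do not depend on the factors.
\end{abstract}

\section{Introduction}

The standard way to derive a conjunctive query (CQ) from labeled data examples is
to take the direct product of the positive examples. Whenever some CQ fits the
examples, the product yields the \emph{most-specific} fitting CQ~\cite{extremal}.
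The construction goes back to Plotkin's least general
generalizations~\cite{plotkin}. The resulting query accepts an unseen example
precisely if all fitting CQs accept it, so it describes what the training data
allows us to accept with certainty.

One would also like this query to be accurate on unseen examples, in the sense of
PAC learning~\cite{valiant}. Ten Cate, Funk, Jung, and Lutz~\cite{source} showed
that this can take exponentially many examples, although polynomially many are
enough for a smallest fitting CQ~\cite{ipl}. Related lower bounds hold for
description logics~\cite{ijcai,alc}. These are worst-case results. The proof
in~\cite{source} chooses one target query and one distribution, and the latter is
supported on homomorphism duals of paths that are built for the purpose.

It is then natural to ask whether most-specific fittings generalize on data that
no adversary has designed. Smoothed analysis~\cite{smoothed} makes this precise:
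the adversary may choose the distribution, but each example is randomly perturbed
before it is labeled. Many worst-case phenomena disappear in this model. We show
that here the perturbation alone causes the failure, whatever the target and the
distribution were. Consider examples with $n$ values and a relation $R$ of arity
$r \geq 2$ that is \emph{loop-free}, that is, no value occurs twice in one
$R$-fact. Our results are the following.
\begin{enumerate}
  \item Take any target CQ and any distribution, and flip each loop-free $R$-fact
  with a constant probability $\sigma \leq 1/2$. After $2^{\Omega(n^r/\log n)}$
  examples, the most-specific fitting CQ still rejects almost all fresh examples.
  If the original data has no cliques beyond some constant size, then $\sigma$ may
  be as small as $\mathrm{polylog}(n)/n^{r-1}$, and the bound is
  $2^{\Omega(\sigma n^r/\log n)}$ (Theorem~\ref{thm:smoothed}).

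  \item For a uniformly random loop-free binary relation and every loop-free
  Boolean target, the error drops from $1-o(1)$ to $o(1)$ at
  $2^{(1+o(1))n^2/\log_2 n}$ examples. Within a wide range, a given positive
  example that is an undirected graph is first accepted after
  $2^{(1+o(1))n^2/\omega}$ examples, where $\omega$ is its clique number
  (Theorem~\ref{thm:sharp}).
\end{enumerate}

To prove this, we must show that a product of exponentially many instances has no
homomorphism to an instance $J$. This is the kind of question posed by
Hedetniemi's conjecture, and it is not enough that no factor maps to $J$, even
when $J$ is a clique~\cite{shitov}. It is enough when $J$ is an undirected graph
without $4$-cycles~\cite{wrochna}, or with at most one through each
edge~\cite{tardifwrochna}. These theorems can be applied to very sparse undirected
random graphs, but the instances considered here have many $4$-cycles and may have
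any arity. Parameters that behave well under products, such as the fractional
chromatic number~\cite{zhu}, do not settle the question either, because $J$ has
the same distribution as the factors. We prove a substitute for Hedetniemi's
conjecture (Theorem~\ref{thm:container}) that holds for every $J$, every arity,
and any number of factors.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. A \emph{schema} is a finite set of relation symbols
with arities. An \emph{instance} $I$ is a finite set of facts $R(a_1,\dots,a_r)$,
and it is \emph{over} $V$ if all its values $a_i$ lie in $V$. By $I^R$ we denote
the set of $R$-facts of $I$. A \emph{homomorphism} from $I$ to $J$ is a map on
values that sends facts of $I$ to facts of $J$, and $I \to J$ says that there is
one. The \emph{direct product} $I_1\times\dots\times I_m$ has $m$-tuples as values
and contains a fact if and only if, for each $i$, its $i$-th projection belongs
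to $I_i$.

A \emph{CQ} $q(\mathbf{x})$ is a conjunction of relational atoms in which all
variables except the answer variables $\mathbf{x}$ are existentially quantified.
It is \emph{Boolean} if $\mathbf{x}$ is empty. An \emph{example} $(I,\mathbf{a})$
is an instance with a tuple of values. It is \emph{positive} for $q$, or
\emph{accepted} by $q$, if $\mathbf{a}\in q(I)$, and \emph{negative} otherwise. We
allow $\mathbf{a}$ to contain values that occur in no fact; such examples are
negative. A CQ \emph{fits} a collection $E=(E^+,E^-)$ of labeled examples if it
accepts all of $E^+$ and none of $E^-$.

A fact or atom is \emph{loop-free} if its arguments are pairwise distinct, and an
instance or CQ is loop-free if all its facts or atoms are. Throughout, $R$ is a
relation symbol of arity $r\geq 2$. For $\kappa\geq r$, a \emph{$\kappa$-clique} in
$I$ is a set of $\kappa$ values such that $I$ contains all loop-free $R$-facts over
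this set.

\subsection{Perturbed Distributions}

Given a target CQ $q_T$ and a distribution $P$ of examples, a \emph{sample of size
$m$} consists of $m$ examples that are drawn independently from $P$ and labeled by
$q_T$. We write $\mn{error}_{P,q_T}(q)$ for the probability that $q$ and $q_T$
label an example from $P$ differently.

\begin{definition}
  Let $P_0$ be a distribution of examples $(I,\mathbf{a})$ over $[n]$ in which
  $I^R$ is loop-free, and let $0<\sigma\leq 1/2$. The \emph{$\sigma$-perturbation}
  of $P_0$ draws $(I,\mathbf{a})$ from $P_0$ and then flips the membership in $I$
  of each loop-free $R$-fact over $[n]$, independently with probability $\sigma$.
\end{definition}

The schema may have further relation symbols, which are neither restricted nor
perturbed. Labels are assigned after the perturbation, so they are always correct.
Some restriction on loops is needed: over the schema $\{R\}$, all instances that
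contain a fact $R(a,\dots,a)$ satisfy the same Boolean CQs.

\subsection{Most-Specific Fittings}

A fitting CQ for $E$ is \emph{most-specific} if it is contained in every fitting
CQ for $E$. The \emph{canonical CQ} of an example has its facts as atoms and its
tuple as answer variables.

\begin{theorem}[{\cite[Theorem~3.3 and Proposition~3.5]{extremal}}]
  If some CQ fits $E=(E^+,E^-)$, then a most-specific fitting CQ for $E$ exists and
  is equivalent to the canonical CQ of $\prod_{e\in E^+}e$.
\end{theorem}

Here the empty product consists of all facts over a single value. Let $q_H$ be the
most-specific fitting CQ for a sample with instances $I_1,\dots,I_m$. The product
of all these instances projects to the product of the positive ones. Whatever the
target is, we thus have
\begin{equation}\label{eq:product}
  q_H \text{ accepts } (J,\mathbf{b})
  \quad\text{implies}\quad
  I_1^R\times\dots\times I_m^R\to J^R .
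\end{equation}

\subsection{Entropy and Sign Patterns}

We write $|y|$ for the $\ell_1$-norm of a vector $y$, and $\Ent$ for Shannon entropy
with natural logarithms. If $\Phi$ is a random probability vector with mean $\Psi$,
then Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
  \Ent(\Psi)-\Ex\,\Ent(\Phi)=\Ex\,\mathrm{KL}(\Phi\,\Vert\,\Psi)
  \geq \tfrac12\,\Ex\,|\Phi-\Psi|^2 .
\end{equation}
We also use a weak form of Warren's theorem.

\begin{theorem}[\cite{warren}, see also \cite{goldbergjerrum}]\label{thm:warren}
  Let $p,d,\ell\geq1$. A list of $p$ real polynomials of degree at most $d$ in
  $\ell$ variables takes at most $(22dp)^{\ell}$ sign patterns from $\{-,0,+\}^p$.
\end{theorem}

\section{Homomorphisms from Products Confine a Factor to a Container}
\label{sec:container}

In this section the schema is $\{R\}$, and we identify instances with sets of
$r$-tuples. Constants in $O(\cdot)$ depend only on $r$. Fix $V=[n]$ with $n\geq2$,
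an instance $J\subseteq U^r$ with $|U|=N\geq 2$, and a Boolean CQ $q$ that is false
in $J$. Let $X$ be the set of variables of $q$ and let $R(z^1),\dots,R(z^k)$ be its
atoms.

If $I_1\times\dots\times I_m\to J$, then some factor falsifies $q$. The method of
hypergraph containers~\cite{bms,saxtonthomason} exploits such information by
covering \emph{all} instances that falsify $q$ with a small family of containers.
This cannot work for us. When $J$ is a typical example, $q$ is false in typical
examples, so every such cover has probability close to~$1$. We construct a much
smaller family that depends on $J$ and is only guaranteed to cover one factor of
each product that maps to $J$.

There are two steps. We first turn a homomorphism from the product into a
certificate for a single factor. We then compress the certificate so that its size
no longer depends on~$m$.

Let $\Delta\subseteq\mathbb{R}^U$ be the set of probability vectors on $U$, and
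define the multilinear form
\[
  W(y_1,\dots,y_r)=\sum_{b\in U^r\setminus J}\ \prod_{s=1}^r y_s(b_s)
  \qquad (y_1,\dots,y_r\in\mathbb{R}^U).
\]
For $y_1,\dots,y_r\in\Delta$, this is the probability that independent draws from
the $y_s$ do not form a fact of $J$. For a tuple $t$, let $t_{-s}$ be $t$ without
its $s$-th component.

\begin{definition}
  A \emph{test} consists of a finite set $\Theta$, weights $\lambda_\theta\geq 0$,
  and maps $\Phi^\theta_s\colon V\to\Delta$, $\Psi^\theta_s\colon V^{r-1}\to\Delta$
  and $h_s\colon V\to\mathbb{R}$, for $\theta\in\Theta$ and $s\in[r]$. It defines
  two functions on $V^r$:
  \begin{align*}
    K(t)&=\sum_\theta\lambda_\theta\,
      W\bigl(\Phi^\theta_1(t_1),\dots,\Phi^\theta_r(t_r)\bigr)-\sum_s h_s(t_s),\\
    D(t)&=\sum_\theta\lambda_\theta\sum_s
      \bigl|\Phi^\theta_s(t_s)-\Psi^\theta_s(t_{-s})\bigr|^2 .
  \end{align*}
  The test is \emph{valid} for $I\subseteq V^r$ if $K(t)\leq0$ for all $t\in I$. An
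  \emph{$\epsilon$-certificate} for $I$ is a list of $k$ tests that are valid for
  $I$ and whose functions $K_j,D_j$ satisfy
  \begin{equation}\label{eq:cert}
    \sum_{j=1}^k (K_j-\epsilon D_j)\bigl(g(z^j)\bigr)>0
    \qquad\text{for all } g\colon X\to V .
  \end{equation}
\end{definition}

A certificate shows that $I$ falsifies $q$, and the terms $\epsilon D_j$ are a
margin that we later spend on compression. The next proof makes coordinates
conditionally independent by revealing part of them, a device that we take from the
direct sum arguments of information complexity~\cite{bjks}.

\begin{lemma}\label{lem:cert}
  Let $\epsilon=1/(4r^2k\ln N)$, $m\geq1$ and $I_1,\dots,I_m\subseteq V^r$. If
  $I_1\times\dots\times I_m\to J$, then some $I_i$ has an $\epsilon$-certificate.
\end{lemma}

\begin{proof}
  Assume that no $I_i$ has one, and fix $i$. Tests can be added, by taking the
  disjoint union of the sets $\Theta$ and adding the $h_s$, and they can be scaled
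  by non-negative numbers. Both operations preserve validity. As the $k$ tests range
  over those valid for $I_i$, the left-hand sides of~\eqref{eq:cert}, viewed as
  vectors indexed by $g$, therefore form a convex cone. By assumption, it is
  disjoint from the open positive orthant. A separating hyperplane has a
  non-negative normal vector, which we scale to a probability distribution. We
  obtain a random map $g_i\colon X\to V$ under which every vector in the cone has
  expectation at most $0$. Taking all but one test to be zero gives
  \begin{equation}\label{eq:separation}
    \Ex\,K\bigl(g_i(z^j)\bigr)\leq\epsilon\,\Ex\,D\bigl(g_i(z^j)\bigr)
    \qquad\text{for all $j\in[k]$ and all tests valid for $I_i$.}
  \end{equation}

  Let $g_1,\dots,g_m$ be independent. Take a homomorphism from the product to $J$
  and extend it arbitrarily to a map $f\colon V^m\to U$. We show that the random
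  assignment
  \[
    z\mapsto f\bigl(g_1(z),\dots,g_m(z)\bigr)\qquad(z\in X)
  \]
  violates each atom of $q$ in $J$ with probability at most $1/(2k)$. It then
  satisfies $q$ with positive probability, contradicting the choice of $q$.

  Fix an atom $R(z^j)$ and put $p_i=g_i(z^j)\in V^r$, with components $p_{i,s}$.
  Draw $\iota_1,\dots,\iota_m\in[r]$ uniformly and independently of everything else,
  and let $B_i=(\iota_i,p_{i,-\iota_i})$. Thus $B_i$ reveals all but one component
  of $p_i$. For $0\leq i\leq m$ and sequences $x,x_1,\dots,x_r\in V^i$, define
  \begin{align*}
    Y_s(x)&=f(x,p_{i+1,s},\dots,p_{m,s}),\\
    \eta_s(x)&=\Ent\bigl(Y_s(x)\mid B_{i+1},\dots,B_m\bigr),\\
    \nu(x_1,\dots,x_r)&=\Pr\bigl[(Y_1(x_1),\dots,Y_r(x_r))\notin J\bigr].
  \end{align*}

  \medskip\noindent\textit{Claim.}
  If $(x_1,\dots,x_r)$ is a fact of $I_1\times\dots\times I_i$, or $i=0$ and all
  $x_s$ are empty, then
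  \[
    \nu(x_1,\dots,x_r)\leq 2\epsilon r\sum_s\eta_s(x_s).
  \]

  \noindent\textit{Proof of claim.}
  We use downward induction on $i$. For $i=m$, both sides are $0$ because $f$ is a
  homomorphism. Suppose that the claim holds for $i\geq1$, and let
  $x_1,\dots,x_r\in V^{i-1}$ satisfy its hypothesis. We write $x_su$ for $x_s$
  extended by $u\in V$, and define a test as follows.
  \begin{itemize}
    \item $\Theta$ is the set of values that $(B_{i+1},\dots,B_m)$ takes with
    positive probability, and $\lambda_\theta$ is the probability of $\theta$.
    \item $\Phi^\theta_s(u)$ is the distribution of $Y_s(x_su)$ conditioned on
    $\theta$.
    \item $\Psi^\theta_s(v)=\Ex[\Phi^\theta_s(p_{i,s})\mid p_{i,-s}=v]$, with an
    arbitrary value if the condition has probability $0$.
    \item $h_s(u)=2\epsilon r\,\eta_s(x_su)$.
  \end{itemize}
  Conditioned on $\theta$, the hidden components $p_{l,\iota_l}$ with $l>i$ are
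  independent, and $Y_s(x_su)$ depends only on those with $\iota_l=s$. For every
  $t\in V^r$, the variables $Y_1(x_1t_1),\dots,Y_r(x_rt_r)$ are therefore
  conditionally independent, and
  \[
    K(t)=\nu(x_1t_1,\dots,x_rt_r)-2\epsilon r\sum_s\eta_s(x_st_s).
  \]
  By the induction hypothesis, the test is valid for $I_i$. Since $p_i$ is
  independent of $p_{i+1},\dots,p_m$, inequality~\eqref{eq:separation} becomes
  \begin{equation}\label{eq:step}
    \nu(x_1,\dots,x_r)\leq
    2\epsilon r\sum_s\Ex\,\eta_s(x_sp_{i,s})+\epsilon\,\Ex\,D(p_i).
  \end{equation}
  Now condition on both $B_i$ and $\theta$. The distribution of $Y_s(x_s)$ is then
  $\Psi^\theta_s(p_{i,-s})$ if $\iota_i=s$, and $\Phi^\theta_s(p_{i,s})$ otherwise.
  Moreover, $\eta_s(x_su)=\sum_\theta\lambda_\theta\Ent(\Phi^\theta_s(u))$.
  Applying~\eqref{eq:pinsker} conditioned on $p_{i,-s}$, we get
  \begin{align*}
    \eta_s(x_s)-\Ex\,\eta_s(x_sp_{i,s})
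    &=\frac1r\sum_\theta\lambda_\theta\,
      \Ex\bigl[\Ent(\Psi^\theta_s(p_{i,-s}))-\Ent(\Phi^\theta_s(p_{i,s}))\bigr]\\
    &\geq\frac1{2r}\sum_\theta\lambda_\theta\,
      \Ex\,\bigl|\Phi^\theta_s(p_{i,s})-\Psi^\theta_s(p_{i,-s})\bigr|^2 .
  \end{align*}
  Summing over $s$ gives
  $\Ex\,D(p_i)\leq 2r\sum_s\bigl(\eta_s(x_s)-\Ex\,\eta_s(x_sp_{i,s})\bigr)$, and
  substituting this into~\eqref{eq:step} proves the claim.

  \medskip
  For $i=0$, the value of $\nu$ is the probability that the atom is violated. Each
  $\eta_s$ is at most $\ln N$, so this probability is at most
  $2\epsilon r^2\ln N=1/(2k)$.
\end{proof}

The set $\Theta$ in a test can be arbitrarily large. The next lemma shows that, up
to the margin, there are nevertheless few tests. Its sampling step adapts the
threshold sampling sketch for inner products~\cite{daliri} to multilinear forms.

\begin{lemma}\label{lem:compress}
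  For all $\epsilon,\delta\in(0,1]$ there is a family $\Fmc$ of subsets of $V^r$
  with
  \[
    \ln|\Fmc|=O\bigl(n\,\epsilon^{-2}\delta^{-r}\ln n\,\ln(nN/\epsilon)\bigr)
  \]
  such that, for every test, some $F\in\Fmc$ contains all tuples $t$ with
  $K(t)\leq0$ and at most $\delta n^r$ tuples $t$ with $K(t)>\epsilon D(t)$.
\end{lemma}

\begin{proof}
  Put $L=\lceil r/\delta\rceil$, $T=\lceil 32\cdot16^r/\epsilon^2\rceil$ and
  $Z=8rnT$. We construct $F$ for a given test and then count the sets that can
  arise. First replace each $\theta$ by $T$ copies of weight $\lambda_\theta/T$,
  which changes neither $K$ nor $D$. For a family $y=(y^\theta)_\theta$ of vectors in
  $\mathbb{R}^U$, define the seminorm
  $\Vert y\Vert=(\sum_\theta\lambda_\theta|y^\theta|^2)^{1/2}$. Dropping the
  superscript $\theta$ to denote such families, we have
  $D(t)=\sum_s\Vert\Phi_s(t_s)-\Psi_s(t_{-s})\Vert^2$.

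  \medskip\noindent\textit{Landmarks.}
  Draw $v_1,\dots,v_L\in V$ uniformly and independently. For $s\in[r]$ and $u\in V$,
  let $\ell_s(u)$ be an index $\ell\in[L]$ that minimizes
  $\Vert\Phi_s(u)-\Phi_s(v_\ell)\Vert$, and put
  \[
    b_s(u)=\Phi_s(v_{\ell_s(u)}),\qquad a_s(u)=\Phi_s(u)-b_s(u),\qquad
    M(t)=\sum_s\Vert a_s(t_s)\Vert^2 .
  \]
  Let also $t\in V^r$ be uniformly random. Conditioned on $t_{-s}$, the values
  $t_s,v_1,\dots,v_L$ are independent and identically distributed. So with
  probability at least $1-1/(L+1)$, some $\Phi_s(v_\ell)$ is at least as close to
  $\Psi_s(t_{-s})$ as $\Phi_s(t_s)$ is. In that case the triangle inequality gives
  $\Vert a_s(t_s)\Vert\leq2\Vert\Phi_s(t_s)-\Psi_s(t_{-s})\Vert$. By a union bound
  over $s$, we can fix $v_1,\dots,v_L$ such that $M(t)\leq4D(t)$ for all but at most
  $\delta n^r$ tuples $t$.

  Call a set $F$ \emph{correct at} $t$ if $K(t)\leq0$ implies $t\in F$, and
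  $K(t)>\epsilon M(t)/4$ implies $t\notin F$. It now suffices to find a set that is
  correct at all $t$.

  \medskip\noindent\textit{Expansion.}
  For $S\subseteq[r]$, let $Q_S(t)=\sum_\theta\lambda_\theta
  W(y^\theta_1,\dots,y^\theta_r)$, where $y^\theta_s=a^\theta_s(t_s)$ for $s\in S$
  and $y^\theta_s=b^\theta_s(t_s)$ for $s\notin S$. By multilinearity,
  \[
    K(t)-\epsilon M(t)/8=G(t)+\sum_{|S|\geq2}Q_S(t),
  \]
  where $G(t)$ collects the terms $Q_S(t)$ with $|S|\leq1$, the terms $-h_s(t_s)$,
  and $-\epsilon M(t)/8$. Since $b_s(u)$ depends on $u$ only through $\ell_s(u)$,
  there are functions $\gamma_s\colon V\times[L]^r\to\mathbb{R}$ with
  \[
    G(t)=\sum_s\gamma_s\bigl(t_s,\ell_1(t_1),\dots,\ell_r(t_r)\bigr).
  \]

  \medskip\noindent\textit{Sampling.}
  An \emph{entry} is a triple $\tau=(s,u,\theta)$ with
  $\lambda_\theta|a^\theta_s(u)|>0$. Let
  \[
    \pi_\tau=T\lambda_\theta|a^\theta_s(u)|^2/\Vert a_s(u)\Vert^2 .
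  \]
  We have $\pi_\tau\leq1$ because $\theta$ comes in $T$ identical copies. Make the
  following random choices, all independently.
  \begin{itemize}
    \item For each $\theta$, draw $\xi_\theta\in[0,1]$ uniformly. An entry
    $\tau=(s,u,\theta)$ is \emph{stored} if $\xi_\theta\leq\pi_\tau$.
    \item For each entry $\tau=(s,u,\theta)$, draw a coordinate $\varphi_\tau\in U$
    of $a^\theta_s(u)$ with probability proportional to its absolute value. Let
    $\alpha_\tau=\pm|a^\theta_s(u)|$, with the sign of that coordinate. Then
    $\alpha_\tau$ times the unit vector at $\varphi_\tau$ has mean $a^\theta_s(u)$.
    \item For all $s$, $\ell$ and $\theta$, draw $\psi_{s,\ell,\theta}\in U$ from
    $\Phi^\theta_s(v_\ell)$.
  \end{itemize}
  Fix $t$ and $S$ with $|S|\geq2$, and abbreviate $\tau_s=(s,t_s,\theta)$. Define
  \[
    \widetilde Q_S(t)=\sum_\theta\frac{\lambda_\theta}{\min_{s\in S}\pi_{\tau_s}}
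    \cdot\prod_{s\in S}\alpha_{\tau_s}\cdot
    \mathbf{1}\bigl[(o_1,\dots,o_r)\notin J\bigr].
  \]
  The sum ranges over those $\theta$ for which all $\tau_s$ with $s\in S$ are stored
  entries, and $o_s=\varphi_{\tau_s}$ for $s\in S$ while
  $o_s=\psi_{s,\ell_s(t_s),\theta}$ for $s\notin S$.

  If some $\tau_s$ with $s\in S$ is not an entry, then $\theta$ contributes nothing
  to $Q_S(t)$. Otherwise, $\theta$ takes part in the sum with probability
  $\min_{s\in S}\pi_{\tau_s}$. Hence $\Ex\,\widetilde Q_S(t)=Q_S(t)$. The
  contributions of different $\theta$ are independent, and $|a^\theta_s(u)|\leq2$.
  Summing over the $\theta$ for which all $\tau_s$ with $s\in S$ are entries, we get
  \begin{align*}
    \mathrm{Var}\,\widetilde Q_S(t)
    &\leq\sum_\theta\lambda_\theta^2\prod_{s\in S}|a^\theta_s(t_s)|^2
      \sum_{s\in S}\frac1{\pi_{\tau_s}}\\
    &\leq\frac1T\sum_{s\in S}\Vert a_s(t_s)\Vert^2\sum_\theta\lambda_\theta
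      \prod_{s'\in S\setminus\{s\}}|a^\theta_{s'}(t_{s'})|^2
    \ \leq\ \frac{4^{r-2}M(t)^2}{T}.
  \end{align*}
  In the last step we keep one factor of the product, which exists as $|S|\geq2$,
  and bound each of the others by $4$. There are at most $2^r$ sets $S$, so the total
  error $\sum_{|S|\geq2}(\widetilde Q_S(t)-Q_S(t))$ has second moment at most
  $16^{r-1}M(t)^2/T$. By the choice of $T$, its absolute value exceeds
  $\epsilon M(t)/8$ with probability at most $1/8$. This includes the case $M(t)=0$,
  where the error is zero. The expected number of stored entries is at most $rnT$,
  so more than $Z$ are stored with probability at most $1/8$.

  Let $F'=\emptyset$ if more than $Z$ entries are stored, and otherwise
  \[
    F'=\Bigl\{t\in V^r \Bigm| G(t)+\sum_{|S|\geq2}\widetilde Q_S(t)\leq0\Bigr\}.
  \]
  For each $t$, the set $F'$ is correct at $t$ with probability at least $3/4$. Let
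  $F$ be the majority vote of $\lfloor8r\ln n\rfloor+1$ independent copies of $F'$.
  By Hoeffding's inequality, $F$ is incorrect at a given $t$ with probability less
  than $n^{-r}$. So some outcome $F$ is correct at all $t$.

  \medskip\noindent\textit{Counting.}
  We bound the number of possible sets $F'$, over all tests. List the at most $Z$
  stored entries by non-decreasing $\pi_\tau$, and rename the indices $\theta$ that
  occur in them to elements of $[Z]$. Record the maps $\ell_s$, the list of stored
  entries with their values $\varphi_\tau$, and the values $\psi_{s,\ell,\theta}$ for
  the renamed $\theta$. The number of possible records is at most
  \[
    L^{rn}\,(rnZN+1)^Z\,N^{rLZ}.
  \]
  The record determines which $\theta$ take part in $\widetilde Q_S(t)$, the values
  of the indicators, and which entry attains each minimum. For a fixed record, the
  $n^r$ expressions that define $F'$ are therefore fixed polynomials of degree at
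  most $r+1$ in at most $rnL^r+2Z$ real variables. These are the values of the
  $\gamma_s$ and the numbers $\alpha_\tau$ and $\lambda_\theta/\pi_\tau$ for the
  stored entries $\tau=(s,u,\theta)$. By Theorem~\ref{thm:warren}, each record yields
  at most $(22(r+1)n^r)^{rnL^r+2Z}$ sets. Since $L=O(1/\delta)$ and
  $Z=O(n/\epsilon^2)$, the logarithm of the number of sets $F'$ is
  $O(n\epsilon^{-2}\delta^{-r}\ln(nN/\epsilon))$. Let $\Fmc$ consist of all majority
  votes of $\lfloor8r\ln n\rfloor+1$ such sets.
\end{proof}

Combining the two lemmas gives the container theorem. Its bound does not involve
the number of factors.

\begin{theorem}\label{thm:container}
  For every $r\geq2$ there is a constant $c$ such that the following holds over the
  schema $\{R\}$. Let $n,N\geq2$ and $\delta\in(0,1]$, let $J$ be an instance with at
  most $N$ values, and let $q$ be a Boolean CQ with $k$ atoms that is false in $J$.
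  Then there is a family $\Cmc$ of instances over $[n]$ such that
  \begin{enumerate}
    \item $|\Cmc|\leq\exp\bigl(c\,n\,(k/\delta)^{r+4}\ln^4(nN)\bigr)$;
    \item every $C\in\Cmc$ falsifies $q$ after the deletion of at most $\delta n^r$
    facts;
    \item if $m\geq1$ and $I_1,\dots,I_m$ are instances over $[n]$ with
    $I_1\times\dots\times I_m\to J$, then $I_i\subseteq C$ for some $i$ and some
    $C\in\Cmc$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Take $\epsilon$ from Lemma~\ref{lem:cert}, and let $\Fmc$ be the family from
  Lemma~\ref{lem:compress} for $\epsilon$ and $\delta/k$. Let $\Cmc$ consist of those
  intersections of $k$ members of $\Fmc$ that have property~2. Property~1 follows
  from $|\Cmc|\leq|\Fmc|^k$, $\epsilon^{-2}=O(k^2\ln^2N)$ and
  $\ln(nN/\epsilon)=O(k\ln(nN))$.

  For property~3, Lemma~\ref{lem:cert} gives an $\epsilon$-certificate for some
  $I_i$. Let $F_j\in\Fmc$ be the set that Lemma~\ref{lem:compress} provides for its
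  $j$-th test, and put $C=F_1\cap\dots\cap F_k$. The tests are valid for $I_i$, so
  $I_i\subseteq C$. Delete from $C$ all $t$ such that $K_j(t)>\epsilon D_j(t)$ for
  some $j$. This removes at most $\delta n^r$ facts. An assignment $g$ that satisfies
  $q$ in the remaining instance would contradict~\eqref{eq:cert}. Thus $C\in\Cmc$.
\end{proof}

\section{Perturbation Precludes Generalization for Every Target}
\label{sec:smoothed}

We now return to arbitrary schemas that contain $R$ and to targets of any arity. A
perturbed example is unlikely to have a large clique. By
Theorem~\ref{thm:container}, it can then only be accepted if some training example
avoids one of a few large sets of facts, and perturbation makes this very
improbable. We need a standard bound of Tur\'an type.

\begin{lemma}\label{lem:turan}
  Let $r\leq w\leq n/2$. An instance over $[n]$ without a $w$-clique misses at least
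  $n^r/(2^rw^{r-1})$ loop-free $R$-facts over $[n]$.
\end{lemma}

\begin{proof}
  Every set of $2w$ values spans more than $w$ missing loop-free facts, since
  otherwise deleting one value from each of them would leave a $w$-clique. A random
  set of $2w$ values contains $r$ given values with probability at most $(2w/n)^r$.
  So at least $w(n/2w)^r$ loop-free facts are missing.
\end{proof}

\begin{lemma}\label{lem:fixed}
  There is a constant $c'$, depending only on $r$, with the following property. Let
  $r\leq\kappa\leq n/2$, and let $J$ be an instance over $[n]$ such that $J^R$ is
  loop-free and has no $\kappa$-clique. If $I_1,\dots,I_m$ are drawn from a
  $\sigma$-perturbation, then
  \[
    \Pr\bigl[I_1^R\times\dots\times I_m^R\to J^R\bigr]\leq
    m\exp\Bigl(c'n\,\kappa^{(2r-1)(r+4)}\ln^4n
      -\frac{\sigma n^r}{2^{r+1}\kappa^{r-1}}\Bigr).
  \]
\end{lemma}

\begin{proof}
  Let $q$ consist of all loop-free $R$-atoms over $\kappa$ variables, so that
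  $k\leq\kappa^r$. Any two variables share an atom, so a satisfying assignment in
  $J^R$ would be injective and yield a $\kappa$-clique. Thus $q$ is false in $J^R$.
  Apply Theorem~\ref{thm:container} with $N=n$ and
  $\delta=1/(2^{r+1}\kappa^{r-1})$. By Lemma~\ref{lem:turan}, every $C\in\Cmc$ misses
  at least $2\delta n^r-\delta n^r=\delta n^r$ loop-free facts. Conditioned on the
  example before perturbation, these facts belong to $I_i$ independently, each with
  probability at least $\sigma$. Hence
  $\Pr[I_i^R\subseteq C]\leq\exp(-\sigma\delta n^r)$, and a union bound over $i$ and
  $C$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:smoothed}
  Let $n$ be sufficiently large in terms of $r$, and let $P$ be the
  $\sigma$-perturbation of a distribution $P_0$ of examples over $[n]$. Let
  $\beta=1/\sigma$, or let $\beta=w^{r-1}$ for some $w\geq r$ such that no example in
  the support of $P_0$ has a $w$-clique. Suppose that
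  \[
    \sigma n^{r-1}\geq(\beta\ln n)^{3r+18}
    \qquad\text{and}\qquad
    1\leq m\leq\exp\Bigl(\frac{\sigma n^r}{2^{3r+4}\beta\ln n}\Bigr).
  \]
  For any target CQ $q_T$, let $q_H$ be the most-specific fitting CQ for a sample of
  size $m$. With probability at least $1-n^{-1/2}$, the examples accepted by $q_H$
  have total probability at most $n^{-1/2}$ under $P$, and hence
  \[
    \mn{error}_{P,q_T}(q_H)\geq
    \Pr_{e\sim P}[e\text{ is positive for }q_T]-n^{-1/2}.
  \]
\end{theorem}

\begin{proof}
  Let $(J,\mathbf{b})$ be drawn from $P$ independently of the sample. By Markov's
  inequality, it suffices to show that $q_H$ accepts it with probability at most
  $1/n$. Put
  \[
    \kappa=\bigl\lceil(2^{r+2}\beta\ln n)^{1/(r-1)}\bigr\rceil
    \qquad\text{and}\qquad
    \Lambda=\frac{\sigma n^r}{\beta\ln n}.
  \]
  Then $2^{r+2}\beta\ln n\leq\kappa^{r-1}\leq2^{2r+1}\beta\ln n$. For large $n$, this
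  and the assumption on $\sigma$ give $2r\leq\kappa\leq n/2$.

  We first bound the probability that a given set of $\kappa$ values is a clique in
  $J$, conditioned on the example before perturbation. The set spans at least
  $(\kappa/2)^r$ loop-free facts, each present with probability at most $1-\sigma$.
  This gives the bound $\exp(-\sigma(\kappa/2)^r)$. If $\beta=w^{r-1}$, then
  $\kappa\geq2w$, and by Lemma~\ref{lem:turan} at least $\kappa^r/(2^r\beta)$ of these
  facts are missing before the perturbation. Each is inserted with probability at
  most $1/2$. For either choice of $\beta$, we obtain
  \[
    \Pr[J\text{ has a $\kappa$-clique}]\leq
    n^\kappa\exp\Bigl(-\frac{\kappa^r}{2^{r+1}\beta}\Bigr)\leq n^{-\kappa}.
  \]

  Now fix $J$ without a $\kappa$-clique and apply Lemma~\ref{lem:fixed}. Since
  $2r-1\leq3(r-1)$, the first term in the exponent is $O(n(\beta\ln n)^{3r+16})$. The
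  second is at least $\Lambda/2^{3r+2}$ in absolute value, and
  $\Lambda\geq n(\beta\ln n)^{3r+17}$. For large $n$, it follows
  from~\eqref{eq:product} that $q_H$ accepts $(J,\mathbf{b})$ with probability at most
  \[
    m\exp(-\Lambda/2^{3r+3})\leq\exp(-\Lambda/2^{3r+4}).
  \]
  Adding $n^{-\kappa}$ gives a total of at most $1/n$ for large $n$.
\end{proof}

The choice $\beta=1/\sigma$ is always available, and for constant $\sigma$ it gives
the bound $2^{\Omega(n^r/\log n)}$. A constant $w$ is available, for instance, if
the original data has bounded degree or if two columns of $R$ hold disjoint sets of
values. In that case it suffices to flip polylogarithmically many facts per value.

The same argument shows that, on perturbed data, the existence of a fitting CQ says
nothing about the labels, even for very large samples.

\begin{corollary}
  For every $r\geq2$ there is a constant $a>0$ such that the following holds for
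  each fixed $\sigma$. If $2\leq m\leq\exp(n^a)$ instances are drawn independently
  from a $\sigma$-perturbation, then with probability $1-o(1)$ each of their $2^m$
  labelings has a fitting Boolean CQ.
\end{corollary}

\begin{proof}
  Let $\kappa=\lceil n^a\rceil$. Some instance has a $\kappa$-clique with probability
  at most $mn^\kappa\exp(-\sigma(\kappa/2)^r)=o(1)$. For small enough $a$,
  Lemma~\ref{lem:fixed} bounds by $m^2\exp(-n)=o(1)$ the probability that some
  instance without a $\kappa$-clique admits a homomorphism from the product of the
  others. If neither event occurs, then for every labeling the product of the positive
  instances maps to no negative one, so its canonical CQ fits.
\end{proof}

\section{Uniformly Random Examples Have a Sharp Threshold}
\label{sec:sharp}

We finally determine how many examples are needed in the most basic setting. In this
section, the schema consists of one binary symbol $R$, and $q_T$ is a fixed loop-free
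Boolean CQ with $d$ variables. Let $P_n$ be the uniform distribution on loop-free
instances over $[n]$, which is the $\frac12$-perturbation of any $P_0$. As before,
$q_H$ is the most-specific fitting CQ for a sample of size $m$. We begin with the
upper bound.

\begin{lemma}\label{lem:upper}
  Let $n\geq d$, and let $J$ be a positive example for $q_T$ that has an
  $\omega$-clique. If the sample is drawn from a $\sigma$-perturbation, then $q_H$
  rejects $J$ with probability at most $\exp(-m\sigma^{n^2/\omega+2dn})$.
\end{lemma}

\begin{proof}
  Split $[n]\setminus[d]$ into $\omega$ classes whose sizes differ by at most one.
  Call an instance \emph{good} if it has no fact inside a class, and its facts that
  mention a value from $[d]$ are exactly those of a fixed copy of $q_T$ on $[d]$. This
  prescribes the membership of at most $n^2/\omega+2dn$ loop-free facts, so each
  example is good with probability at least $\sigma^{n^2/\omega+2dn}$. A good instance
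  is positive. It maps to $J$, by sending the classes to the clique and the copy of
  $q_T$ to a match of $q_T$. If the sample contains a good instance, then $q_H$ accepts
  it and hence accepts $J$.
\end{proof}

For fixed $p\in(0,1)$, the random graph $G(n,p)$ has clique number
$(2+o(1))\log_{1/p}n$ with probability $1-o(1)$~\cite{bollobaserdos}. In an example
from a $\sigma$-perturbation, the graph of pairs that are joined in both directions
stochastically dominates $G(n,\sigma^2)$. For constant $\sigma$,
Lemma~\ref{lem:upper} thus shows that $2^{O(n^2/\log n)}$ examples suffice. In the
present setting, Theorem~\ref{thm:smoothed} is therefore optimal up to a constant
factor in the exponent, for every $P_0$.

For $P_n$ we can find the constant. Clique queries lose a factor of two here, because
one missing fact already keeps a pair of values out of a clique. We use instead the
Boolean CQ $q_\kappa$ with variables $x_1,\dots,x_\kappa$ and all atoms $R(x_i,x_j)$,
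$i\neq j$, except for $R(x_{2i},x_{2i-1})$ with $1\leq i\leq\kappa/2$. The next lemma
is a variant of known bounds on induced subgraphs of small degree,
compare~\cite{carohansberg}.

\begin{lemma}\label{lem:nearclique}
  Let $w\geq1$. An instance over $[n]$ that falsifies $q_{w+1}$ misses at least
  $n^2/w-n$ loop-free facts over $[n]$.
\end{lemma}

\begin{proof}
  View each missing loop-free fact as an edge of an undirected multigraph on $[n]$.
  Call a set \emph{sparse} if it induces maximum degree at most one. A sparse set of
  size $w+1$ yields a match of $q_{w+1}$, so sparse sets have size at most $w$.

  Among the largest sparse sets, choose a set $A$ that spans the fewest edges. Then
  every $v\notin A$ has at least two edges to $A$. Indeed, if $v$ had no edge to $A$,
  or just one and its other end $u$ were isolated in $A$, then $A\cup\{v\}$ would be
  sparse. If $v$ had just one and $u$ were not isolated in $A$, then replacing $u$ by
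  $v$ would give a sparse set with fewer edges.

  Remove $A$ and repeat. After $j$ rounds, at least $n-jw$ vertices remain. As
  $x\mapsto\max\{0,n-xw\}$ is convex, the number of edges is at least
  \[
    2\sum_{j\geq1}\max\{0,n-jw\}\ \geq\ 2\int_0^\infty\max\{0,n-xw\}\,dx-n
    \ =\ \frac{n^2}{w}-n.\qedhere
  \]
\end{proof}

An instance is \emph{symmetric} if it contains $R(b,a)$ whenever it contains $R(a,b)$.

\begin{theorem}\label{thm:sharp}
  Fix $\gamma\in(0,1)$, draw the sample from $P_n$, and let $n\to\infty$.
  \begin{enumerate}
    \item The value $\mn{error}_{P_n,q_T}(q_H)$ tends to $1$ in probability if
    $\log_2m\leq(1-\gamma)\,n^2/\log_2n$, and it tends to $0$ in probability if
    $\log_2m\geq(1+\gamma)\,n^2/\log_2n$.
    \item Let $J$ be a symmetric loop-free positive example, possibly depending on
    $n$, with at most $\exp(n^{1/25})$ values and largest clique of size $\omega$, where
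    $2\leq\omega\leq n^{1/25}$. Then $q_H$ accepts $J$ with probability $o(1)$ if
    $\log_2m\leq(1-\gamma)\,n^2/\omega$, and with probability $1-o(1)$ if
    $\log_2m\geq(1+\gamma)\,n^2/\omega$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Both lower bounds come from the following statement.

  \medskip\noindent\textit{Claim.}
  Let $n$ be large in terms of $\gamma$, let $1\leq w\leq n^{1/25}$, and let $J$ be an
  instance with at most $\exp(n^{1/25})$ values that falsifies $q_{w+1}$. Then $q_H$
  accepts $J$ with probability at most $m\,2^{-(1-\gamma/2)n^2/w}$.

  \smallskip\noindent\textit{Proof of claim.}
  Apply Theorem~\ref{thm:container} to $q_{w+1}$ with $\delta=\gamma/(4w)$. Since
  $k\leq2w^2$, we have $\ln|\Cmc|=O(n\,w^{18}n^{4/25})=o(n^2/w)$. By
  Lemma~\ref{lem:nearclique}, every $C\in\Cmc$ misses at least $(1-\gamma/4)n^2/w-n$
  loop-free facts, and an example from $P_n$ avoids each of them independently with
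  probability $1/2$. As $n=o(n^2/w)$, the claim follows from~\eqref{eq:product} and a
  union bound over the examples and containers.

  \medskip
  Any two variables of $q_\kappa$ share an atom, so its matches in loop-free instances
  are injective. In Point~2, symmetry therefore implies that $J$ falsifies
  $q_{\omega+1}$, and the claim with $w=\omega$ gives the first statement. The second
  follows from Lemma~\ref{lem:upper} with $\sigma=1/2$, because $2dn=o(n^2/\omega)$.

  For Point~1, draw $J$ from $P_n$ independently of the sample. The pairs that are
  joined in both directions in $J$ form a random graph $G(n,1/4)$. With probability
  $1-o(1)$, the instance $J$ thus has a clique of size
  $\omega=\lceil(1-\gamma/4)\log_2n\rceil$, and in particular it is positive for $q_T$.

  Let $\kappa=\lceil\log_2n\rceil+3$. The query $q_\kappa$ has at least
  $\kappa(\kappa-3/2)$ atoms, so $J$ satisfies it with probability at most
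  $n^\kappa2^{-\kappa(\kappa-3/2)}=o(1)$. If $\log_2m\leq(1-\gamma)n^2/\log_2n$, then
  the claim with $w=\kappa-1$ shows that $q_H$ accepts $J$ with probability $o(1)$. So
  the expected error tends to $1$.

  On the other hand, $n^2/\omega+2dn\leq(1+\gamma/2)n^2/\log_2n$ for large $n$. If
  $\log_2m\geq(1+\gamma)n^2/\log_2n$, then Lemma~\ref{lem:upper} shows that $q_H$
  accepts $J$ with probability $1-o(1)$. So the expected error tends to $0$. In both
  cases convergence in probability follows, since the error lies in $[0,1]$.
\end{proof}

\end{document}
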